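# KARUSH-KUHN-TUCKER CONDITIONS AND DUALITY FOR SET OPTIMIZATION UNDER DIRECTIONAL METRIC SUBREGULARITY: THE ROLE OF $c_0$ AND OF REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether metric subregularity of the constraint $0\in H(x)$ in all nonzero directions yields multipliers for set optimization problems with mixed constraints. The data are convex up to differentiable terms, the objective and the inequality constraint have the Aubin property, and the optimal value has a least element. The answer depends on the geometry of the Banach space $X$ of decisions. Among solutions at which the feasible set has a nonzero tangent direction, multipliers always exist at sharp solutions if and only if $X$ contains no copy of $c_0$, at vertices of the feasible set if and only if $X$ is reflexive, and at arbitrary solutions if and only if $X$ is finite dimensional. For convex data satisfying a Slater type condition, the same three equivalences hold for Mond-Weir and Wolfe strong duality.

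**Keywords.** Set optimization; Directional metric subregularity; Sharp solutions; Karush-Kuhn-Tucker conditions; Duality; Banach spaces not containing $c_0$.

**2020 Mathematics Subject Classification.** 90C46, 90C48, 49J53, 46B20.

## 1. INTRODUCTION

In the set approach to set-valued optimization, the values of the objective are compared as whole sets; see [9], and [4] for a review of optimality conditions. In infinite dimensions, a constraint $0\in H(x)$ needs some regularity before even a Fritz John rule holds. The classical assumption is the surjectivity condition of Robinson [13] and of Zowe and Kurcyusz [16]. Metric subregularity is a weaker substitute; see [15] for convex maps. Gfrerer [7] introduced a directional version and derived optimality conditions along critical directions. Sufficient conditions for directional subregularity were given in [2], and directional optimality conditions in Asplund spaces were recently studied in [10].

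Tung, Khai, Hung and Ngoc [14, Proposition 3.2] use this notion differently. They state a multiplier rule for convex set optimization problems in Banach spaces under directional metric subregularity of $H$, and no critical direction appears. Their argument needs only nonzero directions, while subregularity in the zero direction is ordinary metric subregularity. This suggests a question which, as far as we know, has not been considered: *does subregularity in all nonzero directions produce multipliers?* The difficulty is that the subregularity constants need not be uniform over the unit sphere, and a nonzero critical direction need not exist.

We answer this question under assumptions (A1)–(A3) of Section 3, which are weaker than the corresponding ones in [14]. For solutions at which the feasible set has a nonzero tangent direction, Propositions 3.1 and 3.2 give the following.

| Class of solutions | Multipliers exist for all problems on $X$ if and only if |
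|---|---|
| sharp solutions | $X$ contains no copy of $c_0$ |
| vertices of the feasible set | $X$ is reflexive |
| all solutions | $\dim X<\infty$ |

Thus the rule holds at sharp solutions in $L^p[0,1]$ for $1\le p<\infty$, and it fails in $L^\infty[0,1]$ and $C[0,1]$. The first two rows cover constraints that are not metrically subregular.

The closest results that we know come from Banach space theory. Fonf [6] showed that, in a separable space without $c_0$, a set of functionals in the dual ball on which every vector attains its norm is not an increasing countable union of non-norming sets. The construction of a series with bounded subsums in Lemma 3.3 adapts an idea used for norms depending locally on finitely many coordinates [11] and in the compact variational principle [5, Chapter V]. Here it is carried out for a cone that may have empty interior and has no regularity at its apex.

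Section 2 contains definitions and the quoted results. Section 3 proves the multiplier rule and shows that its assumptions on $X$ are necessary. Section 4 treats the Mond-Weir and Wolfe dual problems of [14].

## 2. PRELIMINARIES

Throughout, $X,Y,Z,W$ are real Banach spaces. The cones $C\subset Y$ and $D\subset Z$ are closed, convex and pointed, with positive polar cones $C^+$ and $D^+$. We fix $\tilde c\in\operatorname{int}C$ and $\tilde d\in\operatorname{int}D$, and write $A\prec^l_C B$ if $B\subset A+\operatorname{int}C$. Open balls are denoted by $B(u,\gamma)$, and $d(x,\emptyset)=+\infty$. A copy of $c_0$ is a closed subspace isomorphic to $c_0$.

**Definition 2.1.** [1] Let $A\subset X$, $P:X\rightrightarrows Y$ and $\bar y\in P(\bar x)$.

(i) The contingent cone $T(A,\bar x)$ consists of all $u$ such that $\bar x+t_nu_n\in A$ for some $t_n\downarrow0$ and $u_n\to u$.

(ii) The contingent derivative $DP(\bar x,\bar y)$ is the map with graph $T(\operatorname{gr}P,(\bar x,\bar y))$.

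(iii) $P$ is Aubin at $(\bar x,\bar y)$ if there are $L>0$ and a neighborhood $V$ of $\bar y$ such that $P(x)\cap V\subset P(x')+L\|x-x'\|\operatorname{cl}B(0,1)$ for all $x,x'$ near $\bar x$.

**Definition 2.2.** [7, 14] A map $H:X\rightrightarrows W$ with $0\in H(\bar x)$ is *subregular at $(\bar x,0)$ in direction $u$* if there are $\alpha,\gamma>0$ such that
$$d(\bar x+tv,H^{-1}(0))\le\alpha\,d(0,H(\bar x+tv))\quad\text{for all }t\in(0,\gamma),\ v\in B(u,\gamma).\tag{2.1}$$

**Definition 2.3.** A map $P$ is *perturbed convex at $\bar x$* if $P=h+P_0$, where $h$ is single-valued and Fréchet differentiable at $\bar x$, and $P_0$ has convex graph.

This class contains all convex maps and all maps $x\mapsto h(x)-K$ with $h$ differentiable and $K$ convex.

**Lemma 2.1.** *Let $P$ be perturbed convex at $\bar x$, $\bar y\in P(\bar x)$ and $P':=DP(\bar x,\bar y)$.*

(i) *The graph of $P'$ is a closed convex cone. There is a map $r(x)=o(\|x-\bar x\|)$, equal to zero if $P$ is convex, such that $P(x)-\bar y-r(x)\subset P'(x-\bar x)$ for all $x$.*

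(ii) *Suppose that $P$ is also Aubin at $(\bar x,\bar y)$ with constant $L$. Then $d(0,P'(u))\le L\|u\|$ for all $u$. If $v\in P'(u)$, $t_n\downarrow0$ and $u_n\to u$, there are $v_n\to v$ with $\bar y+t_nv_n\in P(\bar x+t_nu_n)$ for large $n$.*

*Proof.* Moving the affine part of $h$ into $P_0$, write $P=r+P_1$ with $P_1$ convex, $r(\bar x)=0$ and $r(x)=o(\|x-\bar x\|)$. The term $r$ does not affect the derivative. Hence $\operatorname{gr}P'=\operatorname{cl}\operatorname{cone}(\operatorname{gr}P_1-(\bar x,\bar y))$, which gives (i).

For small $t>0$, the Aubin property gives $v_t$ with $\|v_t\|\le L\|u\|$ and $\bar y+tv_t\in P(\bar x+tu)$. By (i), $v_t-r(\bar x+tu)/t\in P'(u)$. Letting $t\downarrow0$ proves the estimate in (ii).

Tangent vectors to a convex set are realized along every sequence $t_n\downarrow0$. So there are $(u_n',v_n')\to(u,v)$ with $\bar y+t_nv_n'\in P(\bar x+t_nu_n')$. By the Aubin property, we can replace $u_n'$ by $u_n$ while changing $v_n'$ by at most $L\|u_n-u_n'\|$. $\square$

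**Lemma 2.2.** *The following classical results hold.*

(i) [3] *Suppose that $X$ contains no copy of $c_0$, and that the sums $a_I:=\sum_{k\in I}a_k$ over finite sets $I\subset\mathbb N$ are bounded in $X$. Then $\sup\{\|a_I\|:\min I>m\}\to0$ as $m\to\infty$.*

(ii) [5, Chapter II] *Every separable Banach space has an equivalent norm whose dual norm is strictly convex.*

(iii) [8] *On every nonreflexive Banach space, some continuous linear functional does not attain its norm.*

(iv) [12, Proposition 1.4] *An extreme point of a compact convex set in a locally convex space is the barycenter of no Radon probability measure on that set other than its Dirac measure.*

## 3. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS

We study the problem
$$(P):\qquad \text{minimize }F(x)\quad\text{subject to}\quad G(x)\cap(-D)\ne\emptyset,\quad 0\in H(x),$$
where $F,G,H$ are set-valued maps from $X$ to $Y,Z,W$, respectively. Let $\Omega$ be its feasible set, and put $S:=H^{-1}(0)$, $F_+:=F+C$ and $G_+:=G+D$.

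**Definition 3.1.** Let $\bar x\in\Omega$.

(i) [14] $\bar x$ is a *strict minimal solution* if $F(x)\not\prec^l_CF(\bar x)$ for all $x\in\Omega$.

(ii) A strict minimal solution $\bar x$ is *sharp* if there is $\eta>0$ such that $F(x)\not\prec^l_CF(\bar x)+\eta\|x-\bar x\|\tilde c$ for all $x\in\Omega$ near $\bar x$.

(iii) $\bar x$ is a *vertex* of $\Omega$ if some $x^*\in X^*$ satisfies $\langle x^*,u\rangle\ge\|u\|$ for all $u\in T(\Omega,\bar x)$.

For a real-valued objective, (ii) is the usual linear growth condition. Our standing assumptions are:

- **(A1)** $\bar x$ is a strict minimal solution, $\bar y\in F(\bar x)\subset\bar y+C$, and $\bar z\in G(\bar x)\cap(-D)$.
- **(A2)** $F_+$, $G_+$ and $H$ are perturbed convex at $\bar x$.
- **(A3)** $F_+$ is Aubin at $(\bar x,\bar y)$, and $G_+$ is Aubin at $(\bar x,\bar z)$.

They follow from the hypotheses of [14, Proposition 3.2]. Write $F':=DF_+(\bar x,\bar y)$, $G':=DG_+(\bar x,\bar z)$ and $H':=DH(\bar x,0)$. We also consider two further conditions:

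- **(DS)** $H$ is subregular at $(\bar x,0)$ in every direction $u\ne0$.
- **(CQ)** There are $\hat u\in X$ and $\hat z\in G'(\hat u)$ with $0\in H'(\hat u)$ and $\hat z+\bar z\in-\operatorname{int}D$.

Condition (CQ) involves no surjectivity. For convex data, Lemma 2.1(i) shows that it holds whenever $G(\hat x)\cap(-\operatorname{int}D)\neq\emptyset$ for some $\hat x\in S$.

We look for $(c^*,d^*,w^*)\in C^+\times D^+\times W^*$ such that
$$\langle d^*,\bar z\rangle=0,\qquad\langle c^*,y\rangle+\langle d^*,z\rangle+\langle w^*,w\rangle\ge0\tag{3.1}$$
for all $u\in X$ and $(y,z,w)\in F'(u)\times G'(u)\times H'(u)$.

### 3.1. Necessary optimality conditions

Define
$$\varphi_F(u):=\inf\{t:F'(u)\cap(t\tilde c-C)\ne\emptyset\},$$
$$\varphi_G(u):=\inf\{t:(G'(u)+\mathbb R_+\bar z)\cap(t\tilde d-D)\ne\emptyset\},$$
$$\varphi:=\max\{\varphi_F,\varphi_G\},\qquad p(u):=d(0,H'(u)),\qquad T_H:=\{u:0\in H'(u)\}.$$

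By Lemma 2.1, the functions $\varphi_F,\varphi_G,\varphi$ are subadditive, positively homogeneous and bounded above by $L\|\cdot\|$ for some $L>0$. Hence each is either identically $-\infty$, or finite and $L$-Lipschitz. The function $p:X\to[0,+\infty]$ is sublinear, and its zero set is the closed convex cone $T_H$. Since $\operatorname{gr}H'$ is closed,
$$v_n\to v,\quad p(v_n)\to0\quad\Longrightarrow\quad v\in T_H.\tag{3.2}$$

A direction $u\in T_H$ is *critical* if $\varphi(u)\le0$. In particular, $u=0$ is critical.

Condition (CQ) holds exactly when $\varphi_G(\hat u)<0$ for some $\hat u\in T_H$. Indeed, $z+\lambda\bar z\in-\operatorname{int}D$ with $\lambda\ge0$ implies $z/(1+\lambda)+\bar z\in-\operatorname{int}D$.

**Lemma 3.1.** *Assume (A2). If $H$ is subregular at $(\bar x,0)$ in a direction $u\in T_H$, then there are $\alpha,\gamma>0$ such that*
$$T_H\cap B(u,\gamma)\subset T(S,\bar x),\qquad d(v,T_H)\le\alpha p(v)\quad\text{for all }v\in B(u,\gamma).$$
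*In particular, (DS) implies $T_H=T(S,\bar x)$.*

*Proof.* Let (2.1) hold with constants $\alpha$ and $3\gamma$. Take $v\in B(u,3\gamma)$ and $w\in H'(v)$. There are $t_n\downarrow0$ and $(v_n,w_n)\to(v,w)$ with $t_nw_n\in H(\bar x+t_nv_n)$. For large $n$, (2.1) gives $v_n'$ such that
$$\bar x+t_nv_n'\in S,\qquad\|v_n'-v_n\|\le\alpha\|w_n\|+1/n.$$
Taking $w=0$ proves the stated inclusion. The inclusion $T(S,\bar x)\subset T_H$ always holds, so the last assertion follows.

For general $w$, the sequence $(v_n')$ is bounded. Lemma 2.1(i) gives $-r(\bar x+t_nv_n')/t_n\in H'(v_n')$, so $p(v_n')\to0$. Consequently, for every $v\in B(u,3\gamma)$ with $p(v)<\infty$ and every $\varepsilon>0$, there is $v'$ with
$$\|v'-v\|\le\alpha p(v)+\varepsilon,\qquad p(v')\le\varepsilon.\tag{3.3}$$

Now let $v\in B(u,\gamma)$. If $\alpha p(v)\ge\gamma$, then $d(v,T_H)\le\|v-u\|\le\alpha p(v)$. Otherwise, take $0<\varepsilon<\gamma/(1+\alpha)$ and apply (3.3) repeatedly, with tolerance $2^{-k}\varepsilon$ at step $k\ge1$. The total length of the steps is at most $\alpha p(v)+(1+\alpha)\varepsilon<2\gamma$. Thus the iterates stay in $B(u,3\gamma)$ and converge. Their limit lies in $T_H$ by (3.2). Letting $\varepsilon\downarrow0$ gives the estimate. $\square$

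**Lemma 3.2.** *Assume (A1)–(A3). Let $\eta$ be as in Definition 3.1(ii) if $\bar x$ is sharp, and let $\eta=0$ otherwise.*

(i) *If $u\in T(S,\bar x)$ and $\varphi_G(u)<0$, then $u\in T(\Omega,\bar x)$ and $\varphi_F(u)\ge\eta\|u\|$. In particular, $\varphi\ge0$ on $T(S,\bar x)$, and $\varphi$ is finite.*

(ii) *If $u\in T(\Omega,\bar x)$, then $u\in T_H$ and $\varphi_G(u)\le0$.*

*Proof.* (i) Take $x_n=\bar x+t_nu_n\in S$ with $t_n\downarrow0$ and $u_n\to u$. Choose $z\in G'(u)$ and $\lambda\ge0$ with $z+\lambda\bar z\in-\operatorname{int}D$. Lemma 2.1(ii) gives $z_n\to z$ with $\bar z+t_nz_n\in G_+(x_n)$. For large $n$,
$$\bar z+t_nz_n=(1-\lambda t_n)\bar z+t_n(z_n+\lambda\bar z)\in-D.$$
Hence $x_n\in\Omega$, and $u\in T(\Omega,\bar x)$.

Suppose that $\varphi_F(u)<\eta\|u\|$. Choose $y\in F'(u)$ with $\eta\|u\|\tilde c-y\in\operatorname{int}C$, and $y_n\to y$ with $\bar y+t_ny_n\in F_+(x_n)$. For large $n$,
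$$\bar y+\eta\|x_n-\bar x\|\tilde c=\bar y+t_ny_n+t_n(\eta\|u_n\|\tilde c-y_n)\in F(x_n)+\operatorname{int}C.$$
Since $F(\bar x)\subset\bar y+C$, this gives $F(x_n)\prec^l_CF(\bar x)+\eta\|x_n-\bar x\|\tilde c$, a contradiction.

(ii) Clearly $u\in T_H$. Take $x_n=\bar x+t_nu_n\in\Omega$ with $t_n\downarrow0$ and $u_n\to u$. Since $0\in G_+(x_n)$, Lemma 2.1(i) gives $-r(x_n)/t_n\in G'(u_n)+\mathbb R_+\bar z$. As $r(x_n)/t_n\to0$, we obtain $\limsup\varphi_G(u_n)\le0$. Finally, $\varphi_G(u)\le\varphi_G(u_n)+L\|u-u_n\|$. $\square$

The next lemma is the main step.

**Lemma 3.3.** *Let $X$ contain no copy of $c_0$. Let $\psi:X\to\mathbb R$ be sublinear and $L$-Lipschitz, and let $q:X\to[0,+\infty]$ be sublinear with $q(0)=0$ and zero set $T_0\ne\{0\}$. Suppose that:*

(i) *$v_n\to v$ and $q(v_n)\to0$ imply $v\in T_0$;*

(ii) *each $u\in T_0\setminus\{0\}$ admits $\alpha,\gamma>0$ with $d(v,T_0)\le\alpha q(v)$ for all $v\in B(u,\gamma)$;*

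(iii) *$\psi\ge\eta\|\cdot\|$ on $T_0$ for some $\eta>0$.*

*Then $\psi+Mq\ge M^{-1}\|\cdot\|$ on $X$ for some $M>0$.*

*Proof.* Suppose not. Then there are unit vectors $x_n$ with $\psi(x_n)+nq(x_n)<1/n$. Since $\psi(x_n)\ge-L$, the nonnegative sublinear function $\theta:=\max\{\psi,q\}$ satisfies $\theta(x_n)\to0$. Note that $T_0$ is a convex cone, closed by (i).

*Step 1: admissible step lengths.* For $u\in T_0$, put
$$\rho(u):=\sup\{t\in[0,1]:d(u+tx_n,T_0)\to0\text{ as }n\to\infty\}.$$
By convexity, $d(u+tx_n,T_0)\to0$ whenever $0\le t<\rho(u)$.

Let $u\in T_0\setminus\{0\}$, with $\alpha,\gamma$ as in (ii). For $u'\in T_0\cap B(u,\gamma/2)$ and $t=\min\{1,\gamma/2\}$,
$$d(u'+tx_n,T_0)\le\alpha q(u'+tx_n)\le\alpha tq(x_n)\to0.$$
So $\rho$ is locally bounded away from zero on $T_0\setminus\{0\}$. It therefore has a positive lower bound on each compact subset of $T_0\setminus\{0\}$.

*Step 2: avoiding the apex.* Fix $u_\emptyset\in T_0\setminus\{0\}$. There is $\delta>0$ such that
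$$\theta(a)\le\delta\quad\Longrightarrow\quad\|u_\emptyset+a\|>2\delta.\tag{3.4}$$
Otherwise, there would be $b_n\to-u_\emptyset$ with $\theta(b_n)\to0$. Then $-u_\emptyset\in T_0$ by (i) and $\psi(-u_\emptyset)\le0$, contradicting (iii).

*Step 3: construction of a series.* We construct vectors $a_k$ and points $u_I\in T_0$, indexed by the finite sets $I\subset\mathbb N$, such that
$$\theta(a_k)\le2^{-k}\delta,\qquad\|u_{I\cup\{k\}}-u_I-a_k\|\le2^{-k}\delta\quad\text{for all }I\subset\{1,\dots,k-1\}.\tag{3.5}$$
Write $a_I=\sum_{k\in I}a_k$. For every $I$ already treated, summing (3.5) and then using (3.4) gives
$$\theta(a_I)\le\delta,\qquad\|u_I-u_\emptyset-a_I\|\le\delta,\qquad\|u_I\|>\delta.\tag{3.6}$$
At stage $k$, the number
$$\tau_k:=\tfrac12\min\{\rho(u_I):I\subset\{1,\dots,k-1\}\}$$
is therefore positive. Choose $n$ so large that $\theta(\tau_kx_n)\le2^{-k}\delta$ and $d(u_I+\tau_kx_n,T_0)<2^{-k}\delta$ for each of these finitely many $I$. Put $a_k:=\tau_kx_n$, and choose $u_{I\cup\{k\}}\in T_0$ satisfying (3.5).

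*Step 4: the contradiction.* By (iii) and (3.6),
$$\eta\|u_I\|\le\psi(u_I)\le\psi(u_\emptyset)+\delta+L\delta.$$
Thus the points $u_I$, and hence the sums $a_I$, are bounded. By Lemma 2.2(i),
$$\varepsilon_m:=\sup\{\|a_I\|:\min I>m\}\to0.$$
In particular, $\tau_k=\|a_k\|\to0$.

On the other hand, (3.5) gives
$$\|u_I-u_{I\cap\{1,\dots,m\}}\|\le\varepsilon_m+2^{-m}\delta\quad\text{for all }I.$$
So the set of all $u_I$ is totally bounded. By (3.6), its closure is a compact subset of $T_0\setminus\{0\}$. Step 1 now yields $\inf_k\tau_k>0$, a contradiction. $\square$

**Proposition 3.1.** *Assume (A1)–(A3) and one of the following conditions:*

(a) *$H$ is subregular at $(\bar x,0)$ in some critical direction, possibly zero;*

(b) *(DS) holds, $T(\Omega,\bar x)\ne\{0\}$, $\bar x$ is sharp, and $X$ contains no copy of $c_0$;*

(c) *(DS) holds, $T(\Omega,\bar x)\ne\{0\}$, $\bar x$ is a vertex of $\Omega$, and $X$ is reflexive;*

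(d) *(DS) holds and $\dim X<\infty$.*

*Then (3.1) holds for some $(c^*,d^*,w^*)\in C^+\times D^+\times W^*$ with $(c^*,d^*)\ne(0,0)$. If (CQ) also holds, then $c^*\neq0$.*

Cases (a) and (d) are of a known type; compare [7]. The new cases are (b) and (c).

*Proof.* We first show that in each case there is $M>0$ with
$$\varphi+Mp\ge0\quad\text{on }X.\tag{3.7}$$

*Case (a).* Let $u$ be the critical direction, and take $\alpha,\gamma$ from Lemma 3.1. By Lemma 3.2(i), $\varphi\ge0$ on $T_H\cap B(u,\gamma)$. Let $x\in X$ and $p(x)<\beta<\infty$. Since $p(u+tx)\le tp(x)$, for small $t>0$ there is $v\in T_H\cap B(u,\gamma)$ with $\|v-u-tx\|\le\alpha\beta t$. Hence
$$0\le\varphi(v)\le\varphi(u)+t\varphi(x)+L\alpha\beta t\le t(\varphi(x)+L\alpha\beta).$$
This proves (3.7) with $M=L\alpha$.

*Case (d).* Finitely many of the balls in Definition 2.2 cover the unit sphere. So $H$ is subregular in direction $0$, and (a) applies.

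*Cases (b) and (c) when (CQ) fails.* Here $\varphi_G\ge0$ on $T_H$, so $\varphi_G$ is finite and $L$-Lipschitz. Take $u\in T(\Omega,\bar x)\setminus\{0\}$. By Lemma 3.2(ii), $u\in T_H$ and $\varphi_G(u)\le0$. The argument of (a), applied to $\varphi_G$, gives $\varphi_G+Mp\ge0$. This implies (3.7).

In the remaining cases (CQ) holds, so we can fix $\hat u\in T_H$ with $\varphi_G(\hat u)\le-1$. By Lemmas 3.1 and 3.2, $T_H=T(S,\bar x)\ne\{0\}$ and $\varphi\ge0$ on $T_H$. Moreover,
$$u\in T_H,\ s>\varphi(u)\quad\Longrightarrow\quad u+s\hat u\in T_H,\ \ \varphi_G(u+s\hat u)<0.\tag{3.8}$$

*Case (b) with (CQ).* For $u$ and $s$ as in (3.8), Lemma 3.2(i) gives
$$\eta\|u+s\hat u\|\le\varphi_F(u+s\hat u)\le s(1+L\|\hat u\|).$$
Letting $s\downarrow\varphi(u)$, we get $\eta\|u\|\le(1+(L+\eta)\|\hat u\|)\varphi(u)$ on $T_H$. Together with (3.2) and Lemma 3.1, this verifies the hypotheses of Lemma 3.3 for $\psi=\varphi$ and $q=p$. So (3.7) holds.

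*Case (c) with (CQ).* A reflexive space contains no copy of $c_0$. Hence Lemma 3.3 gives (3.7) if $\varphi$ is bounded away from zero on the unit vectors of $T_H$.

Otherwise, there are unit vectors $u_n\in T_H$ with $\varphi(u_n)<1/n$. By (3.8) and Lemma 3.2(i), $u_n+\hat u/n\in T(\Omega,\bar x)$. The functional $x^*$ of Definition 3.1(iii) therefore satisfies $\liminf\langle x^*,u_n\rangle\ge1$. So a subsequence of $(u_n)$ converges weakly to some $u\ne0$. Since $T_H$ is weakly closed and $\varphi$ is weakly lower semicontinuous, $u$ is critical, and (a) applies.

*Separation.* Consider the convex cone
$$R:=\{(y,z+\lambda\bar z,w):u\in X,\ y\in F'(u),\ z\in G'(u),\ w\in H'(u),\ \lambda\ge0\}$$
and the nonempty open convex cone
$$O:=\{(y,z,w):y+M\|w\|\tilde c\in-\operatorname{int}C,\ \ z+M\|w\|\tilde d\in-\operatorname{int}D\}.$$
A common point would give $\varphi(u)<-M\|w\|\le-Mp(u)$, contradicting (3.7). Hence some continuous functional $(c^*,d^*,w^*)$ is nonnegative on $R$ and negative on $O$.

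The points of $O$ with $w=0$ show that $c^*\in C^+$, $d^*\in D^+$ and $(c^*,d^*)\ne(0,0)$. Since $(0,\bar z,0)\in R$ and $\bar z\in-D$, we have $\langle d^*,\bar z\rangle=0$. Thus (3.1) holds.

Finally, suppose that (CQ) holds and $c^*=0$. Then $d^*\ne0$, and (3.1) gives $0\le\langle d^*,\hat z\rangle=\langle d^*,\hat z+\bar z\rangle<0$, which is impossible. $\square$

### 3.2. Necessity of the assumptions on the space

**Proposition 3.2.** *Let $X$ be infinite dimensional. There is a problem (P) with $Y=Z=\mathbb R$, $C=D=\mathbb R_+$ and*
$$F(x)=\{\ell(x)\},\qquad G(x)=\{-1\},\qquad H(x)=Ax-K,$$
*where $\ell\in X^*$, $A:X\to W$ is bounded and linear, and $K$ is a closed convex cone, with the following properties:*

(i) *$\Omega\ne\{0\}$ is a closed convex cone, and $\bar x=0$ is the only strict minimal solution;*

(ii) *(A1)–(A3), (DS) and (CQ) hold;*

(iii) *the only triple in $C^+\times D^+\times W^*$ satisfying (3.1) is zero.*

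*If $X$ is not reflexive, $0$ can in addition be made a vertex of $\Omega$. If $X$ contains a copy of $c_0$, it can be made both a vertex and a sharp solution.*

*Proof.* We work first on a closed subspace $E$ of $X$, identified up to isomorphism with $\mathbb R\times E_0$. Equivalent renormings do not affect any of the assertions.

*Step 1: the ingredients.* We choose a continuous norm $Q$ on $E_0$, not necessarily equivalent to the given one, and put $B_Q:=\{f\in E_0^*:f\le Q\}$. We also choose $f_0\in B_Q$, a weak\* locally compact set $\Lambda\subset B_Q$, and a strictly positive $\omega\in C_0(\Lambda)$, such that:

- **(N1)** Each $v\ne0$ has a neighborhood $V$ and a constant $\kappa>0$ such that every $v'\in V$ admits $f\in\Lambda$ with $\langle f,v'\rangle=Q(v')$ and $\omega(f)\ge\kappa$.
- **(N2)** $\langle f_0,v\rangle<Q(v)$ for all $v\ne0$.
- **(N3)** No finite nonnegative Radon measure $\mu$ on $\Lambda$ satisfies both $\int\omega\,d\mu=1$ and $\int\langle f,v\rangle\omega(f)\,d\mu(f)=\langle f_0,v\rangle$ for all $v\in E_0$.

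∗ *Case 1: $X$ contains a copy of $c_0$.* Take $E_0=c_0$ and $Q=\|\cdot\|_\infty$. With the coordinate functionals $e_k^*$, put
$$\Lambda=\{\pm e_k^*:k\ge1\},\qquad\omega(\pm e_k^*)=3^{-k},\qquad f_0=\sum_{k\ge1}3^{-k}e_k^*.$$
Near a nonzero vector of $c_0$, the norm is attained on a fixed finite set of coordinates. This gives (N1). Since $\|f_0\|=1/2$, (N2) holds. A measure as in (N3) would satisfy $\mu(\{e_k^*\})-\mu(\{-e_k^*\})=1$ for every $k$, so it could not be finite.

In the other two cases, $E_0$ is separable, and we first find an extreme point $f_0$ of $B_Q$ satisfying (N2).

∗ *Case 2: $X$ is not reflexive.* By the Eberlein-Šmulian theorem, $X$ has a separable nonreflexive closed subspace $E$. Let $E_0$ be a closed hyperplane of $E$. By Lemma 2.2(ii), take an equivalent norm $Q$ on $E_0$ with strictly convex dual norm. By Lemma 2.2(iii), take $f_0$ of dual norm one that does not attain its norm. Then $f_0$ is extreme in $B_Q$ and satisfies (N2).

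∗ *Case 3: $X$ is any infinite dimensional space.* Take $E_0$ separable and infinite dimensional, with unit functionals $g_k$ separating its points. The operator $Jv:=(2^{-k}\langle g_k,v\rangle)_k$ from $E_0$ to $\ell_2$ is compact and injective, so its range is not closed. Let $\mathcal H$ be the closure of the range, and choose a unit vector $h\in\mathcal H\setminus J(E_0)$. Regard $J$ as an operator into $\mathcal H$, and put $Q(v):=\|Jv\|$ and $f_0:=J^*h$. The map $J^*$ is injective and carries the closed unit ball of $\mathcal H$ onto $B_Q$, so $f_0$ is extreme. The equality case of the Cauchy-Schwarz inequality gives (N2).

In Cases 2 and 3, $B_Q$ is weak\* compact and metrizable. Put $\Lambda:=B_Q\setminus\{f_0\}$, and let $\omega(f)$ be the distance from $f$ to $f_0$ in a compatible metric. By (N2), every $f\in B_Q$ with $\langle f,v\rangle=Q(v)$ for some $v\neq0$ lies in $\Lambda$.

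If (N1) failed at $v\ne0$, there would be $v_n\to v$ and $f_n\to f_0$ weak\* in $B_Q$ with $\langle f_n,v_n\rangle=Q(v_n)$. The limit would contradict (N2). For (N3), note that $\omega\mu$ would be a probability measure on $B_Q$ with barycenter $f_0$ and no mass at $f_0$. Lemma 2.2(iv) excludes this.

*Step 2: a constraint on $E$.* Give $E$ the norm $|s|+\|v\|$, and define
$$H_0(s,v):=\{w\in C_0(\Lambda):w(f)\ge\omega(f)(\langle f,v\rangle-s)\text{ for all }f\in\Lambda\}.$$
Its graph is a closed convex cone, and
$$\Omega:=H_0^{-1}(0)=\{(s,v):Q(v)\le s\},\qquad d(0,H_0(s,v))=\sup_{f\in\Lambda}\omega(f)(\langle f,v\rangle-s)_+.$$
We claim that each $u=(s,v)\ne0$ admits $\alpha,\gamma>0$ with
$$d(y,\Omega)\le\alpha\,d(0,H_0(y))\quad\text{for all }y\in E\cap B(u,\gamma).\tag{3.9}$$
If $v\ne0$, then for $y=(s',v')$ near $u$, (N1) gives
$$d(y,\Omega)\le(Q(v')-s')_+\le\kappa^{-1}d(0,H_0(y)).$$
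If $v=0$ and $s>0$, then $u$ is interior to $\Omega$ in $E$. If $v=0$ and $s<0$, fix any $f\in\Lambda$. Near $u$ we have $d(0,H_0(y))\ge\omega(f)|s|/2$, while $d(y,\Omega)$ is bounded. This proves (3.9).

*Step 3: extension to $X$.* We now use the norm of $X$, which changes only the constants in (3.9). Let $W:=X\times C_0(\Lambda)$ with the sum norm, and put
$$H(x):=\{(x-y,w):y\in E,\ w\in H_0(y)\}.$$
Then $H(x)=Ax-K$ with $Ax=(x,0)$ and $K=\{(y,-w):(y,w)\in\operatorname{gr}H_0\}$. Moreover, $H^{-1}(0)=\Omega$ and
$$d(0,H(x))=\inf_{y\in E}\big(\|x-y\|+d(0,H_0(y))\big).$$

Near a point $u\notin E$, this quantity is bounded away from zero, while $d(x,\Omega)$ is bounded. Now let $u\in E\setminus\{0\}$, $x\in B(u,\gamma/2)$ and $y\in E$. If $\|x-y\|<\gamma/2$, then (3.9) gives
$$d(x,\Omega)\le\|x-y\|+\alpha\,d(0,H_0(y)).$$
Otherwise, $d(x,\Omega)\le\|x\|\le(1+2\|u\|/\gamma)\|x-y\|$. Thus an estimate $d(x,\Omega)\le\alpha'd(0,H(x))$ holds near every $u\ne0$. Both sides are positively homogeneous, so (DS) follows.

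*Step 4: the objective.* Let $\ell\in X^*$ extend $(s,v)\mapsto s-\langle f_0,v\rangle$. By (N2), $\ell>0$ on $\Omega\setminus\{0\}$, which proves (i). Assumptions (A1)–(A3) are immediate, and (CQ) holds with $\hat u=0$ and $\hat z=0$.

In Cases 1 and 2, $Q$ is an equivalent norm, so a multiple of the coordinate $s$ dominates the norm on $\Omega$. Extending this functional to $X$ shows that $0$ is a vertex. In Case 1, we also have $\ell\ge s/2$ on $\Omega$, so $0$ is sharp.

*Step 5: absence of multipliers.* Let $(c^*,d^*,w^*)$ satisfy (3.1), and write $w^*=(\xi,\mu)\in X^*\times C_0(\Lambda)^*$. Since $\bar z=-1$, we have $d^*=0$. Since $H'=H$,
$$c^*\ell(x)+\langle\xi,x-y\rangle+\int w\,d\mu\ge0\quad\text{for all }x\in X,\ (y,w)\in\operatorname{gr}H_0.\tag{3.10}$$
Taking $x=y=0$ shows that $\mu\ge0$. Taking $x=y=\pm(s,v)$, with equality in the definition of $H_0$, gives
$$c^*(s-\langle f_0,v\rangle)+\int\omega(f)(\langle f,v\rangle-s)\,d\mu(f)=0\quad\text{for all }(s,v)\in E.$$
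If $c^*>0$, then $\mu/c^*$ contradicts (N3). Hence $c^*=0$ and $\int\omega\,d\mu=0$, so $\mu=0$. Finally, (3.10) gives $\xi=0$. $\square$

**Remark 3.1.** The directions are not specified in hypothesis (iv) of [14, Proposition 3.2]. If zero is included, the Fritz John assertion there is true, by Proposition 3.1(a). If the hypothesis means (DS), that assertion fails in every infinite dimensional $X$, by Proposition 3.2. The proof in [14] separates two convex sets, neither of which need have an interior point. Our examples do not satisfy the surjectivity condition (KRZCQ) of [14], so they do not affect the statements made there under that condition.

**Remark 3.2.** Sharpness in Proposition 3.1(b) cannot be replaced by growth of any order $\nu>1$. Adding $\|x\|^\nu$ to the objective of Proposition 3.2 produces such growth and leaves (3.1) unchanged.

The following examples show that cases (b) and (c) go beyond metric subregularity.

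**Example 3.1.** Let $X=\ell_1$, and take the problem from Case 2 of Proposition 3.2. Let $x^*$ satisfy $x^*\ge\|\cdot\|$ on $\Omega$. For each $\varepsilon>0$, the origin is a sharp solution for the objective $\ell+\varepsilon x^*$. Since $\ell_1$ contains no copy of $c_0$, Proposition 3.1(b) gives multipliers with $c^*\ne0$. For $\varepsilon=0$ there are none. Thus the cone of linear objectives admitting such multipliers is not closed. By Proposition 3.1(a), $H$ is not metrically subregular at $(0,0)$.

**Example 3.2.** Let $X=\mathbb R\times\ell_2$ with the sum norm, $G\equiv\{-1\}$ and $H(x)=[q(x),+\infty)$, where
$$q(s,v)=\sup_{\|f\|=1}\omega(f)(\langle f,v\rangle-s)_+,\qquad\omega(f)=\sum_{k\ge1}2^{-k}|f_k|.$$
Then $\Omega=\{(s,v):\|v\|\le s\}$, and $0$ is a vertex. Since $\omega$ is continuous and positive on the unit sphere, the argument for (3.9) gives (DS).

For $x_n=(1,(1+1/n)e_n)$, we have $d(x_n,\Omega)=1/n$. Only vectors $f$ with $\|f-e_n\|^2\le2/n$ contribute to $q(x_n)$, so $q(x_n)\le(2^{-n}+\sqrt{2/n})/n$. By homogeneity, $H$ is not metrically subregular at $(0,0)$. Nevertheless, Proposition 3.1(c) gives multipliers with $c^*\ne0$ for every objective satisfying (A1)–(A3) at $0$.

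## 4. DUALITY

In this section, $F_+$, $G_+$ and $H$ have convex graphs. Then $T(\Omega,\bar x)\ne\{0\}$ simply means $\Omega\ne\{\bar x\}$. Such a problem is called *admissible at $\bar x$* if (A1), (A3), (DS) and (CQ) hold and $\Omega\ne\{\bar x\}$.

A tuple $(x',y',z',w',c^*,d^*,w^*)$ is called *stationary* if
$$y'\in F(x'),\quad z'\in G(x')\cap(-D),\quad w'\in H(x'),\quad(c^*,d^*,w^*)\in(C^+\setminus\{0\})\times D^+\times W^*,$$
and the inequality in (3.1) holds with the derivatives taken at $(x',y')$, $(x',z')$ and $(x',w')$. For such a tuple, Lemma 2.1(i) gives
$$\langle c^*,y-y'\rangle+\langle d^*,z-z'\rangle+\langle w^*,w-w'\rangle\ge0\tag{4.1}$$
for all $x\in X$ and $(y,z,w)\in F(x)\times G(x)\times H(x)$. In particular,
$$\langle c^*,y-y'\rangle\ge\langle d^*,z'\rangle+\langle w^*,w'\rangle\quad\text{for all }x\in\Omega,\ y\in F(x).\tag{4.2}$$
This is the weak duality argument of [14].

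For either dual problem below, *strong duality holds at $\bar x$* if some tuple $(\bar x,\bar y,\bar z,0,c^*,d^*,w^*)$ is dual feasible with value $F(\bar x)$, and no feasible dual value $V$ satisfies $F(\bar x)\prec^l_CV$.

### 4.1. Mond-Weir type duality

The problem $(D_{MW})$ of [14] maximizes $F(x')$ over the stationary tuples with $\langle d^*,z'\rangle+\langle w^*,w'\rangle\ge0$.

**Proposition 4.1.** (Strong duality) *Fix a Banach space $X$, and consider all problems on $X$ that are admissible at a point $\bar x$.*

(i) *Strong duality for $(D_{MW})$ holds whenever $\bar x$ is sharp if and only if $X$ contains no copy of $c_0$.*

(ii) *It holds whenever $\bar x$ is a vertex of $\Omega$ if and only if $X$ is reflexive.*

(iii) *It holds for all these problems if and only if $\dim X<\infty$.*

*In each case, if the condition on $X$ fails, some problem in the corresponding class has an infeasible dual.*

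*Proof.* Under the stated conditions, Proposition 3.1 gives multipliers with $c^*\ne0$ and $\langle d^*,\bar z\rangle=0$. They define a dual feasible tuple with value $F(\bar x)$. For any dual feasible tuple, (4.2) shows that $y'\notin F(\bar x)+\operatorname{int}C$. Hence $F(\bar x)\not\prec^l_CF(x')$.

Conversely, take the corresponding problem from Proposition 3.2, and suppose that it has a stationary tuple. By (4.1), the functional $(x,w)\mapsto c^*\ell(x)+\langle w^*,w\rangle$ is bounded below on the cone $\operatorname{gr}H$. It is therefore nonnegative there. Thus $(c^*,0,w^*)$ satisfies (3.1) with $c^*\ne0$, contradicting Proposition 3.2(iii). $\square$

### 4.2. Wolfe type duality

The problem $(D_W)$ of [14], taken here with $\tilde c\in\operatorname{int}C$, maximizes
$$F(x')+(\langle d^*,z'\rangle+\langle w^*,w'\rangle)\tilde c$$
over the stationary tuples with $\langle c^*,\tilde c\rangle=1$.

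**Proposition 4.2.** (Strong duality) *All assertions of Proposition 4.1 hold with $(D_W)$ in place of $(D_{MW})$.*

*Proof.* Since $\tilde c\in\operatorname{int}C$, the multipliers from Proposition 3.1 can be scaled so that $\langle c^*,\tilde c\rangle=1$. This gives a feasible tuple with value $F(\bar x)$. For any feasible tuple, (4.2) yields
$$y'+(\langle d^*,z'\rangle+\langle w^*,w'\rangle)\tilde c\notin F(\bar x)+\operatorname{int}C,$$
so strong duality holds. The converse statements follow because the problems of Proposition 3.2 have no stationary tuples. $\square$

When the conclusion is expressed through the Wolfe objective, the least element in (A1) is not needed.

**Proposition 4.3.** *Let $F_+$, $G_+$ and $H$ be convex, and let $\bar x$ be a strict minimal solution with $\Omega\neq\{\bar x\}$. Suppose that:*

(i) *$F(\bar x)$ is nonempty and compact, and there is $t_0$ such that $F(\bar x)+t_0\tilde c\subset F_+(x)$ for all $x$ near $\bar x$;*

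(ii) *$G_+$ is Aubin at $(\bar x,\bar z)$ for some $\bar z\in G(\bar x)\cap(-D)$, and (DS) and (CQ) hold;*

(iii) *either $\bar x$ is sharp and $X$ contains no copy of $c_0$, or $\bar x$ is a vertex of $\Omega$ and $X$ is reflexive.*

*Then there is $(d^*,w^*)\in D^+\times W^*$ with $\langle d^*,\bar z\rangle=0$ such that*
$$F(x)+(\langle d^*,z\rangle+\langle w^*,w\rangle)\tilde c\not\prec^l_CF(\bar x)\quad\text{for all }x\in X,\ z\in G(x),\ w\in H(x).$$

*Proof.* Put $\widetilde F(x):=\{t\in\mathbb R:F(\bar x)+t\tilde c\subset F_+(x)\}$. This map is convex and satisfies $\widetilde F=\widetilde F+\mathbb R_+$. If $t\in\widetilde F(x)$ and $t<s$, then $F(x)\prec^l_CF(\bar x)+s\tilde c$. Hence $\widetilde F(\bar x)=\mathbb R_+$, and both strict minimality and sharpness pass from $F$ to $\widetilde F$.

The convex function $x\mapsto\inf\widetilde F(x)$ vanishes at $\bar x$ and is bounded above near $\bar x$. It is therefore Lipschitz near $\bar x$, so $\widetilde F$ is Aubin at $(\bar x,0)$. Apply Proposition 3.1 to $\widetilde F$ and normalize $c^*=1$. By (4.1),
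$$t+\langle d^*,z\rangle+\langle w^*,w\rangle\ge0\quad\text{for all }x\in X,\ t\in\widetilde F(x),\ z\in G(x),\ w\in H(x).$$

Suppose that $F(x)+s\tilde c\prec^l_CF(\bar x)$ with $s=\langle d^*,z\rangle+\langle w^*,w\rangle$. Then the compact set $F(\bar x)-s\tilde c$ lies in the open set $F(x)+\operatorname{int}C$. Hence $-s-\varepsilon\in\widetilde F(x)$ for some $\varepsilon>0$, contradicting the last inequality. $\square$
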